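# Square-Root Regret in Polynomial Time for Adversarial Extended MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning on a single trajectory when an adaptive adversary picks every reward and transition law from unknown sets. We give an algorithm, BSRL, whose time per step is polynomial in $S$, $A$ and $\log T$. In any model with $S$ states, $A$ actions and unknown diameter $D$, its regret against the maximin gain is $\widetilde O(\sqrt{DAT})\cdot(S\log T)^{O(\log S)}$. Its planner also finds approximate fixed points of arbitrary sup-norm nonexpansive maps in quasi-polynomial time.

## 1 Introduction

Jaksch et al. (2010) bounded the regret of UCRL2 in communicating MDPs by $\widetilde O(DS\sqrt{AT})$. Fruit et al. (2020) replaced $D$ by $\sqrt D$ for UCRL2B by telescoping the squared bias along the trajectory. Zhang and Ji (2019) reached the minimax rate, and Boone and Zhang (2024) reached it efficiently. These algorithms plan in an *extended MDP*, which offers a set of laws at each state, but they need the environment to follow one fixed law. The telescoping argument does not. This suggests letting the extended MDP be the environment: the sets are unknown, and an adversary picks from them at every step.

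Earlier work on such models gives the learner more information or restarts the process. Lim et al. (2013) assume that the sets are known, and Wei et al. (2017) that the adversary's moves are observed. Over $K$ episodes with restarts, Tian et al. (2021) obtain regret of order $K^{2/3}$. Appel and Kosoy (2025) obtain order $\sqrt K$ with an inefficient algorithm and ask for an efficient one. Liu et al. (2026) obtain order $\sqrt K$ for episodic games with simultaneous moves.

We prove a $\sqrt T$ bound without restarts, in polynomial time, for arbitrary sets and an unobserved adversary. The main step is a cutting-plane method that replaces extended value iteration and needs only quasi-polynomially many corrections. The resulting dependence on $S$ is quasi-polynomial. Making it polynomial with an efficient algorithm is left open.

## 2 Preliminaries

An extended MDP has a set $\mathcal S$ of $S\ge2$ states, a set $\mathcal A$ of $A$ actions and, for each state $s$, a nonempty set $\mathcal P(s)$ of *profiles*. A profile $\nu=(\nu_a)_{a\in\mathcal A}$ gives each action a joint law for the reward $r\in[0,1]$ and the next state $s'$. Ordinary MDPs have one profile per state. Robust MDPs, including the interval models of UCRL2B, have product sets. In a zero-sum stochastic game, the profiles are the opponent's mixed actions.

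The Bellman operator is
$$Lh(s)=\max_{\pi\in\Delta(\mathcal A)}\ \inf_{\nu\in\mathcal P(s)}\ \sum_a\pi(a)\,\mathbb E_{\nu_a}[r+h(s')].$$
It is monotone and commutes with adding constants, so it is continuous. We write $sp(h)=\max h-\min h$.

The model has *diameter at most $D$* if, for each state $x$, some stationary randomized policy reaches $x$ from every state in at most $D$ expected steps, whatever the adversary does. Let $\tau_x\in[0,D]^{\mathcal S}$ be the worst-case expected hitting time of that policy, with $\tau_x(x)=0$. Conditioning on the first step and using $r\ge0$ gives
$$L(-\kappa\tau_x)(s)\ge-\kappa\tau_x(s)+\kappa\qquad(s\ne x,\ \kappa\ge0).\tag{1}$$

The *maximin gain* is
$$g^\star=\sup\{g:\ Lh\ge h+g\text{ for some }h\}\in[0,1].$$
Lem. 10 shows that the supremum is attained by some $h^\star\in[-D,0]^{\mathcal S}$. It also shows that a controller who knows the model cannot guarantee more than $Tg^\star+D$ in $T$ steps. For an ordinary MDP, $g^\star$ is the optimal gain.

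**Learning Problem.** The learner knows only $\mathcal S$, $\mathcal A$, the horizon $T\ge2$ and a confidence level $\delta\in(0,1)$. At time $t$ the adversary picks a profile in $\mathcal P(s_t)$ as a function of the whole history. Without seeing it, the learner draws $a_t$ and then observes $(r_t,s_{t+1})$. The regret is $\Delta(T)=\sum_{t=1}^T(g^\star-r_t)$.

## 3 BSRL

BSRL (bias-search reinforcement learning) proceeds in episodes. In each one it holds a target gain $g$ and a guess $h$ of the bias. It plays until a statistical test finds a state $s$ with $Lh(s)<h(s)+g$. Such a state is informative because, for any vector $v$,
$$Lv(s)\ge v(s)+g\ \text{ and }\ s\in\arg\max(v-h)\quad\Longrightarrow\quad Lh(s)\ge h(s)+g.\tag{2}$$
Indeed $h\ge v-\max(v-h)$, with equality at $s$.

The next guess is produced by a *search*. This is a deterministic procedure that displays a *query* $z\in\mathbb Z^{\mathcal S}$, receives an arbitrary state as its *answer*, and then displays another query or halts. It *hits* a vector $u$ if some answer maximizes $u-z$ for the query $z$ that it answers.

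For an integer $W\ge2$, let $J=\lceil16\log_2S\rceil$, $\lambda=\log_2W+4J+4$ and
$$Q(W)=S\,(20S^6\lambda^3)^J=(S\log_2 W)^{O(\log S)}.$$

> **Theorem 1.** There is a search $\mathrm{SEARCH}(W)$ that, for every sequence of answers, halts after at most $Q(W)$ queries and hits every $u\in\mathbb Z^{\mathcal S}$ with $sp(u)\le W$. Its queries have span at most $W$. Each is computed in time polynomial in $S$ and $\log W$.

By (2), correct tests never hit a valid bias. A search that halts therefore proves that no valid bias exists. BSRL uses one search to test the target $g$, and $S$ others to test a guess $H$ of the diameter.

---

**Figure 1: BSRL.** Set $K=6SAT^2/\delta^2$ and $Q=Q(4T^2)$. Stop after $T$ steps.

**For phases** $H=1,2,4,\dots$ with $H\le4T$, set $U=1$, $\epsilon=1$ and
$$\eta=\min\Big\{\frac1{4H},\sqrt{\frac A{HT}}\Big\},\qquad B=\Big\lceil(S+1)\,Q\Big(\frac{SA\ln(2K)}\eta+H\Big)\Big\rceil,$$
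and repeat the following **trial**.

1. Set $g=\max\{U-\epsilon,0\}$. Start a *gain search* $\mathrm{SEARCH}(T^2)$ and, for each state $x$, a *travel search* $\mathrm{SEARCH}(HT)$.
2. Repeat the following **episode**.
   - Shift the gain query $z$ so that $\max z=0$, and pick $x$ with $z(x)=0$. Shift the query $z'$ of travel search $x$ so that $z'(x)=0$.
   - Set $h=\frac1T\max\{z,\min\{z',0\}\}$, and set $q(s,a)=1$ for all $(s,a)$.
   - At each step, draw $a_t$ with probability proportional to $1/q(s_t,a_t)$. Multiply $q(s_t,a_t)$ by $1+\eta\xi_t$, where $\xi_t=g-r_t+h(s_t)-h(s_{t+1})$.
   - If now $q(s_t,a_t)>K$, raise an *alarm* at $s_t$ and end the episode. Give the answer $s_t$ to the gain search if $Th(s_t)=z(s_t)$, and to travel search $x$ otherwise.
3. End the trial as soon as one of these cases occurs, using the first that applies.
   - A travel search halts: go to the next phase.
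   - The gain search halts: the trial is *refuted*. Set $U\leftarrow g$ and $\epsilon\leftarrow\min\{2\epsilon,1\}$.
   - The trial has lasted $B/\epsilon$ steps: it is *completed*. Set $\epsilon\leftarrow\epsilon/2$.

If the phases run out, act arbitrarily.

---

Since $sp(z')\le HT$, we always have $h\in[-H,0]^{\mathcal S}$ and $|\eta\xi_t|\le1/2$.

**Regret Bound.**

> **Theorem 2.** There is a numerical constant $\beta$ such that, for every extended MDP of diameter at most $D$ and every adversary, BSRL satisfies with probability at least $1-\delta$
> $$\Delta(T)\le\beta\,S^2\,Q(4T^2)\,\sqrt{DAT}\,\ln(T)\ln\Big(\frac{SAT}\delta\Big).$$
> Each step takes a number of arithmetic operations polynomial in $S$, $A$ and $\log T$.

The factor $S^2Q(4T^2)$ is $(S\log T)^{O(\log S)}$. The lower bound $\Omega(\sqrt{DSAT})$ of Jaksch et al. (2010) applies here, so the powers of $D$, $A$ and $T$ are optimal. Nothing depends on the supports or shapes of the sets, or on the number of moves available to the adversary. For ordinary MDPs, the known bounds have a much better dependence on $S$.

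Thm. 1 also has a consequence outside learning, proved in App. A.

> **Corollary 3.** Let $f:[0,1]^d\to[0,1]^d$ be nonexpansive in the sup norm, not necessarily monotone, and let $\varepsilon\in(0,1/2]$. A point $x$ with $\|f(x)-x\|_\infty\le\varepsilon$ can be found deterministically with $(2d\log_2(1/\varepsilon))^{O(\log 2d)}$ evaluations of $f$ and arithmetic operations.

Chen et al. (2024) need only polynomially many evaluations, but their computation time is exponential. Simple stochastic games and mean-payoff games reduce to this fixed-point problem (Condon, 1992; Zwick and Paterson, 1996). A polynomial $Q$ in Thm. 1 would therefore solve both in polynomial time.

## 4 Regret analysis for BSRL

The obvious search lowers each answered coordinate by one, as value iteration would. It needs about $SW$ queries, which is too many for a $\sqrt T$ bound. Our analysis has three ingredients.

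1. Searches for vectors with small support, run in parallel, locate a state that lies well down the ranking of $u-z$ (Sec. 4.1).
2. Such states let us handle somewhat larger supports, and this recursion has logarithmic depth (Sec. 4.2).
3. The squared bias telescopes without any Bellman equation for the actual dynamics (Sec. 4.3).

As far as we know, Thms. 1 and 2 are new, but several ideas are borrowed. The region hit by an answer is a one-sided version of the pyramids of Chen et al. (2024). Recursion on the size of a witness comes from quasi-polynomial algorithms for parity games (Calude et al., 2017; Parys, 2019). Appel and Kosoy (2025) use betting to test robust models. The third ingredient adapts Fruit et al. (2020).

We also recall, but could not verify, a 2026 announcement by OpenAI of quasi-polynomial algorithms for mean-payoff games with known data. As we remember it, that work uses witnesses of small mass, passes that align a guess with a witness, and reweighting. We claim no priority for those ideas or for solving known games. Our setting has the further difficulty that the operator cannot be evaluated: we learn only one violated coordinate, chosen by the adversary.

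### 4.1 From $W$ to $\log W$: Ranking by parallel searches

We now allow partial vectors. A query is a vector $z\in\mathbb Z^V$ with $V\subseteq\mathcal S$, and its answer $s$ must lie in $V$. It hits $u\in\mathbb Z^X$ if $s\in X\subseteq V$ and $s$ maximizes $u-z$ over $X$. Given positive *masses* $\mu(s)$, let
$$\mu(Y)=\sum_{s\in Y}\mu(s),\qquad\Phi_\mu(Y)=\sum_{s\in Y}\frac1{\mu(s)}.$$

**Proposition 4.** *Let $y\in V$ and let $W$ be a power of two. For every sequence of answers, the procedure $\mathrm{CLEAR}(V,\mu,W,y)$ of Fig. 2 halts and hits every $u\in\mathbb Z^X$ such that*
$$y\in X\subseteq V,\qquad\mu(X)\le1,\qquad sp(u)\le W.\tag{3}$$
*The domain of each of its queries contains $y$ and is contained in $V$.*

CLEAR is defined by mutual recursion with a second procedure, $\mathrm{RANK}(V,\mu,W,z)$, where $z\in\mathbb Z^V$. RANK keeps one process for each $y\in V$. Process $y$ runs $\mathrm{CLEAR}(V,\mu,W,y)$ and then makes one last query, the zero vector on $\{y\}$.

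Let $z_y\in\mathbb Z^{V_y}$ be the current query of process $y$, shifted so that $z_y(y)=0$. RANK displays $z+m$, where
$$m(s)=\max\{z_y(s):\ y\in V,\ s\in V_y\}\ \ge\ z_s(s)=0.$$
It passes the answer $s$ to one process attaining the maximum in $m(s)$. As soon as some process $y$ finishes, RANK returns $y$.

**Lemma 5.** *Assume Prop. 4 for $(V,\mu,W)$. Let $u\in\mathbb Z^X$ with $X\subseteq V$, and let $f=u-z$ have span at most $W$ on $X$. Suppose RANK does not hit $u$ and returns $y\in X$. Then the set*
$$X'=\{y\}\cup\{x\in X:\ f(x)>f(y)\}$$
*satisfies $X'\ne\{y\}$ and $\mu(X')>1$.*

*Proof.* Otherwise process $y$ has hit the restriction of $f$ to $X'$, either by its last query or by Prop. 4. Consider the query $z_y$ and answer $s$ that did so. Since $s$ was passed to process $y$, we have $m(s)=z_y(s)$. For $x\in X'$,
$$f(x)-m(x)\le f(x)-z_y(x)\le f(s)-m(s).$$
For $x\in X\setminus X'$,
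$$f(x)-m(x)\le f(y)=f(y)-z_y(y)\le f(s)-m(s).$$
So $s$ maximizes $u-(z+m)$ over $X$ and RANK hits $u$, a contradiction. ∎

### 4.2 From $W$ to $\log W$: Clearing vectors of small mass

CLEAR lowers the states returned by RANK at finer and finer scales. At each scale, either most of the mass of $X$ becomes aligned with the current guess, or the lowered states carry little mass. In the second case we can reweight so that $\Phi$ decreases.

---

**Figure 2:** $\mathrm{CLEAR}(V,\mu,W,y)$. Let $\ell=\log_2(8W)$. If $\Phi_\mu(V)<1$, halt.

1. Set $b=0\in\mathbb Z^V$. For $\rho=W,W/2,\dots,1$, make the following **pass**. Set $Z=\emptyset$. While $\Phi_\mu(Z)<\frac12\Phi_\mu(V)$, perform a round and then a push.
   - **Round.** Set $w\equiv1$ on $V$. Let $\mu'=\mu$ on $Z$ and $\mu'=\frac54\mu$ on $V\setminus Z$. Repeatedly call $s\leftarrow\mathrm{RANK}(V,\mu',16W,b-w)$.
     - If $s\in Z$, subtract $w(s)$ from $b(s)$ and then double $w(s)$.
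     - If $s\notin Z$, halve every $w(x)$ that exceeds $1$.
     - End the round once some $s\notin Z$ has been returned $2S\ell^2$ times in it.
   - **Push.** For that $s$, subtract $\rho$ from $b(s)$. If this is the third push of $s$ in the pass, add $s$ to $Z$.

   At the end of the pass, let $\mu_\rho=2\mu$ on $Z$ and $\mu_\rho=\frac34\mu$ on $V\setminus Z$.
2. For each $\rho$, run $\mathrm{CLEAR}(V,\mu_\rho,W,y)$.

**Exit rule.** As soon as step 1 produces $b(x)<-7W$, abandon both steps. If $x=y$, halt. Otherwise restart as $\mathrm{CLEAR}(V\setminus\{x\},\mu,W,y)$.

---

During a pass, $Z$ carries less than half of $\Phi_\mu(V)$. At its end, $Z$ carries at least half. Hence
$$\Phi_{\mu'}(V)\le\tfrac9{10}\Phi_\mu(V),\qquad\Phi_{\mu_\rho}(V)\le\big(\tfrac14+\tfrac23\big)\Phi_\mu(V)=\tfrac{11}{12}\Phi_\mu(V).\tag{4}$$

Say that a call has *level $j$* if $\Phi_\mu(V)<(12/11)^j$. We prove Prop. 4 by induction on $j$ and then on $|V|$. The claim about domains is clear from the construction. If $\Phi_\mu(V)<1$, then $\mu(y)>1$ and no vector satisfies (3). This settles level $0$. At level $j$, the calls made through RANK and in step 2 have level $j-1$ by (4).

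**Termination.** Until the exit rule applies, $-7W\le b\le0$. The entries of $w$ are powers of two, so $1\le w\le8W$.

A round has at most $2S^2\ell^2$ returns outside $Z$. The sum $\sum_x\log_2w(x)$ stays in $[0,S\ell]$. It rises by one at a return in $Z$ and falls by at most $S$ at any other return. A round therefore makes at most $6S^3\ell^2$ calls.

There are at most $3S$ rounds per pass, $\ell$ passes, and $S$ executions of step 1. In total, CLEAR makes
$$\text{at most }18S^5\ell^3\text{ calls to RANK, and at most }\ell\text{ calls in step 2.}\tag{5}$$

**Correctness.** Suppose that $u$ satisfies (3) and is never hit. Shift it so that $\max u=0$. During the first execution of step 1, let
$$e=u-b\ \text{ on }X,\qquad c=\max_Xe.$$
The entries of $e$ are integers, are at least $-W$, and never decrease. The vector $u-(b-w)=e+w$ has span at most $16W$, so Lem. 5 applies to it at every call.

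**Lemma 6.** *The value $c$ does not change during a round, and $c\le6W$ throughout.*

*Proof.* Suppose RANK returns $s\in X\cap Z$. The set $X'$ of Lem. 5 has $\mu'(X')>1$, whereas $\mu'(X\cap Z)\le\mu(X)\le1$. So $X'$ contains some $x\notin Z$. As $w(x)=1$,
$$e(s)+w(s)<e(x)+1\le c+1.$$
The updated value $e(s)+w(s)$ is thus at most $c$.

Only pushes can raise $c$. A state outside $Z$ changes only through its pushes, of which there are at most three per pass. A pass therefore raises $c$ by at most $3\rho$. Initially $c=0$, and $\sum_\rho3\rho\le6W$. ∎

**Lemma 7.** *If a round ends with $s\in X$, then just before the push,*
$$e(s)<c\qquad\text{and}\qquad\mu\big(\{x\in X:\ e(x)<e(s)\}\big)<\tfrac15.$$

*Proof.* The value $e(s)$ is constant during the round. For $x\in X$, let $d(x)=e(s)-e(x)+1$. This is at most $8W$ and never increases. Say that $x$ *interferes* while $1\le d(x)<w(x)$. Only states of $Z$ can interfere, and none does at the start of the round.

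A period of interference begins when $x$ is returned and $(d,w)$ becomes $(d-w,2w)$ with $1\le d-w<2w$. Then $d-w<\frac23d$. So $x$ has at most $\log_{3/2}(8W)\le2\ell$ such periods.

Within a period, a further return of $x$ makes $d(x)$ negative and ends the period. Each return outside $Z$ halves $w(x)\le2^\ell$, so the period contains at most $\ell$ of them. Altogether, at most $2(S-1)\ell^2$ returns outside $Z$ occur while some state interferes.

Hence $s$ was returned at least once with no interference. At that moment,
$$\{x\in X:\ e(x)+w(x)>e(s)+1\}=\{x\in X:\ e(x)>e(s)\}.$$
By Lem. 5 this set is nonempty, so $e(s)<c$. Together with $s$ it has $\mu'$-mass above $1$, hence $\mu$-mass above $4/5$. Since $\mu(X)\le1$, the second claim follows. Both claims persist until the end of the round, because $e$ never decreases and $e(s)$ is fixed. ∎

*Proof of Prop. 4.* By Lem. 6, every $x\in X$ has $b(x)=u(x)-e(x)\ge-7W$. If the exit rule applies at $x$, then $x\notin X$, so $x\ne y$. The restarted call hits $u$ by induction on $|V|$, a contradiction. We may thus assume that all passes are completed.

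Call a pass *quiet* if it leaves $c$ unchanged. The pass $\rho=1$ is quiet by the first claim of Lem. 7. Let $\rho$ be the first quiet pass. We claim that at its start
$$\mu\big(\{x\in X:\ e(x)<c-2\rho\}\big)\le\tfrac15.\tag{6}$$
If $\rho=W$, this set is empty. Otherwise consider the last push that raised $c$ in the preceding pass. It set $c=e(s)+2\rho$, where $e(s)$ is the value before the push. So (6) held just after it, by Lem. 7. From then on $c$ stayed fixed and $e$ did not decrease, which proves the claim.

During the quiet pass, each $x\in X$ that joins $Z$ has $e(x)$ raised by at least $3\rho$ without exceeding $c$. It therefore belonged to the set in (6). Thus $\mu(X\cap Z)\le1/5$ and
$$\mu_\rho(X)=\tfrac34\mu(X)+\tfrac54\mu(X\cap Z)\le1.$$
By induction, $\mathrm{CLEAR}(V,\mu_\rho,W,y)$ hits $u$. This contradiction completes the proof. ∎

*Proof of Thm. 1.* Let $W^+$ be the least power of two that is at least $W$, and run $\mathrm{RANK}(\mathcal S,\mu,W^+,0)$ with $\mu\equiv1/S$. No set has mass above $1$. By Lem. 5, every $u\in\mathbb Z^{\mathcal S}$ of span at most $W$ is hit.

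*Span.* Display $\min\{z,\min z+W\}$ in place of each query $z$. If $sp(u)\le W$, this leaves $\max(u-z)$ unchanged and lowers no entry of $u-z$. All hits are preserved.

*Number of queries.* Since $(12/11)^8>2$, we have $\Phi_\mu(\mathcal S)=S^2<(12/11)^J$. Every nested call has range at most $2W\cdot16^J$, so $\ell\le\lambda$. Let $N_j$ be the largest number of queries made by such a call of level $j$. Then $N_0=0$, and (5) gives
$$N_j+1\le18S^5\lambda^3\cdot S(N_{j-1}+1)+\lambda N_{j-1}+1\le20S^6\lambda^3(N_{j-1}+1).$$
The search makes at most $S(N_J+1)\le Q(W)$ queries.

*Time.* By induction, a process that has received no answer displays a constant vector, so it need not be created until it receives one. An answer travels down a single chain of $O(J)$ nested calls. Each RANK on the chain updates one stored query and recomputes $m$. Each CLEAR updates its variables and opens at most $\lambda$ new calls. All numbers have $O(\lambda)$ bits. ∎

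### 4.3 From $D$ to $\sqrt D$: Bounding the regret of an episode

**Lemma 8.** *An episode of $n$ steps, finished or not, always satisfies*
$$\sum_t(g-r_t)\le\frac{SA\ln(2K)}\eta+H+6\eta Hn.$$

*Proof.* Every $q(s,a)$ stays below $2K$, and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. For each state $s$,
$$\sum_{t:\,s_t=s}(\xi_t-\eta\xi_t^2)\le\frac1\eta\sum_a\ln q(s,a)\le\frac{A\ln(2K)}\eta.\tag{7}$$

Let $\phi(x)=x+2\eta x^2$ and $\omega(s)=\phi'(h(s))=1+4\eta h(s)\in[0,1]$. Write $x=h(s_t)$ and $y=h(s_{t+1})$. We have $\xi_t^2\le2+2(x-y)^2$ and
$$\phi(x)-\phi(y)=\omega(s_t)(x-y)-2\eta(x-y)^2.$$
Together with $|\omega-1|\le4\eta H$, these give
$$\omega(s_t)(\xi_t-\eta\xi_t^2)\ge(g-r_t)-6\eta H+\phi(x)-\phi(y).$$
Sum over $t$. By (7), the left side totals at most $SA\ln(2K)/\eta$. The terms in $\phi$ telescope to at least $-H$, because $\phi$ is $1$-Lipschitz on $[-H,0]$. ∎

A trial has at most $(S+1)Q$ episodes by Thm. 1. A trial of $n$ steps therefore satisfies
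$$\sum_t(g-r_t)\le B+6\eta Hn.\tag{8}$$

Let $E$ be the event that every alarm is raised at a state $s$ with $Lh(s)<h(s)+g$. The next lemma is proved in App. B.

**Lemma 9.** $\mathbb P(E)\ge1-\delta$.

### 4.4 Completing the regret bound of Thm. 2

If $DA>T$, then $\Delta(T)\le T\le\sqrt{DAT}$. Assume from now on that $DA\le T$ and that $E$ holds.

**Refutations are correct.** Let $g^\circ=\max\{g^\star-1/T,0\}$. Let $u=\lceil Th^\star\rceil$ if $g^\circ>0$, and $u=0$ otherwise. Then $sp(u)\le T^2$ and $L(u/T)\ge u/T+g^\circ$.

Suppose an answer $s$ to the gain search hits $u$. Since $Th\ge z$ with equality at $s$, the state $s$ also maximizes $u/T-h$. If $g\le g^\circ$, this contradicts $E$ by (2). By Thm. 1, a trial is refuted only if $g>g^\circ$.

**The last phase has $H<4D$.** Let $u_x=\lceil-2T\tau_x\rceil$. Then $u_x\le0=u_x(x)$ and $sp(u_x)\le2DT$. By (1),
$$L(u_x/T)(s)\ge u_x(s)/T+1\qquad(s\ne x).$$

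Suppose an answer $s$ to travel search $x$ hits $u_x$. Here $s\ne x$, because $Th(x)=z(x)$. We have $u_x-\min\{z',0\}=\max\{u_x-z',u_x\}$ and $\max(u_x-z')\ge0\ge u_x$. So $s$ maximizes $u_x-\min\{z',0\}$.

Since $Th\ge\min\{z',0\}$ with equality at $s$, the state $s$ also maximizes $u_x/T-h$. This contradicts $E$ by (2). No travel search can therefore halt once $H\ge2D$.

**Regret of a phase.** Let $\gamma=U-g^\circ$, which is nonnegative and never increases. Define the *cost* of a trial of $n$ steps as $\sum_t(g^\circ-r_t)-6\eta Hn$. By (8) it is at most $B+(g^\circ-g)n$, and $g^\circ-g\le\epsilon-\gamma$. Consequently:

- a completed trial costs at most $B(2-\gamma/\epsilon)$;
- a refuted trial costs at most $B$;
- the trial interrupted by the end of the phase costs at most $2B$.

No trial with $\epsilon=1$ is refuted, since its target is $0$. Match each refuted trial with parameter $\epsilon$ to the latest earlier completed trial with parameter $2\epsilon$. Moves from $2\epsilon$ to $\epsilon$ alternate with moves back. The matching is thus injective and leaves at most one completed trial unmatched for each parameter value. Completed trials have parameter at least $1/T$, so the unmatched ones cost $O(B\ln T)$ in total.

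A matched pair costs at most $B(3-\gamma/(2\epsilon))$, where $\gamma$ and $\epsilon$ are taken at the start of the refuted trial. This is positive only if $\gamma<6\epsilon$, in which case the refutation multiplies $\gamma$ by at most $5/6$. At every refuted trial, $1\ge\gamma>\epsilon\ge1/(2T)$. So only $O(\ln T)$ pairs have positive cost, and over the whole phase
$$\sum_t(g^\circ-r_t)\le O(B\ln T)+6\eta HT.$$

**Sum over phases.** We have $\eta HT\le\sqrt{HAT}$. Since $HA\le4T$, we also have $A/\eta\le4HA+\sqrt{HAT}\le9\sqrt{HAT}$. Hence $B=O\big(S^2Q\ln(2K)\sqrt{HAT}\big)$.

Summing over the powers of two $H<4D$ and adding $T(g^\star-g^\circ)\le1$ gives the regret bound. Each step needs $O(SA)$ operations and at most one update of a search, so the running time follows from Thm. 1. ∎

## A Additional Results

The next lemma uses standard arguments (Gaubert and Gunawardena, 2004; Jaksch et al., 2010).

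**Lemma 10.** *Some $h^\star\in[-D,0]^{\mathcal S}$ satisfies $Lh^\star\ge h^\star+g^\star$. The $T$-step maximin value satisfies $L^T0\le Tg^\star+D$.*

*Proof.* Let $Lh\ge h+g$, with $\max h=h(x)=0$. The inequality at $x$ gives $g\le1$. By (1) and monotonicity, $\max\{h,-\tau_x\}$ satisfies the same inequality, and it lies in $[-D,0]^{\mathcal S}$. Compactness gives $h^\star$.

Let $v_k=L^k0$, $g=\min v_T/T$ and $h=\max_{0\le k<T}(v_k-kg)$. Since $v_T-Tg\ge v_0$,
$$Lh\ge g+\max_{1\le k\le T}(v_k-kg)\ge g+h.$$
So $\min v_T\le Tg^\star$. Finally, (1) and $v_{k+1}\le v_k+1$ give $v_k\ge v_k(x)-\tau_x$ for every $x$, by induction on $k$. Hence $sp(v_T)\le D$. ∎

*Proof of Cor. 3.* Let $\gamma=\varepsilon/3$, and let $\Pi$ clip each coordinate to $[0,1]$. The contraction $\tilde f=(1-\gamma)f\circ\Pi$ has a fixed point $x^\star\in[0,1]^d$, and $\|f(x^\star)-x^\star\|_\infty\le\gamma$. So $\Pi p$ is a valid output whenever $\|p-x^\star\|_\infty\le\gamma$.

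Let $N=\lceil2/\gamma^2\rceil$, and run $\mathrm{SEARCH}(2N)$ on the $2d$ states $(i,\sigma)$ with $\sigma=\pm1$. Write each query as $z(i,\sigma)=N(\sigma p_i+b_i)$. Evaluate $f(\Pi p)$ and stop if $\Pi p$ is a valid output. Otherwise $R=\|p-x^\star\|_\infty>\gamma$. Answer $(i,\sigma)$, where $i$ maximizes $b_i$ and $\sigma(\tilde f(p)_i-p_i)\le0$.

Let $k_j$ be an integer nearest to $Nx^\star_j$, and let $u(j,\sigma)=\sigma k_j$, which has span at most $2N$. Suppose the answer hits $u$. As $b_i$ is maximal, $\sigma(k_i/N-p_i)\ge\|k/N-p\|_\infty$. Then $\sigma(x_i^\star-p_i)\ge R-1/N$, and
$$\sigma(\tilde f(p)_i-p_i)\ge R-\frac1N-(1-\gamma)R>0.$$
This contradicts the choice of $\sigma$. So $u$ is never hit, and by Thm. 1 we stop within $Q(2N)$ queries. ∎

## B Proof of Lemma 9

Let $\mathcal F_{t-1}$ contain the history up to $s_t$ and the profile $\nu$ chosen at time $t$. Fix an episode and a state $s$ with $Lh(s)\ge h(s)+g$. Let $\pi$ attain the maximum in $Lh(s)$, and let $R=\sum_a\pi(a)q(s,a)$.

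The process $R$ starts at $1$, stays positive, and changes only at visits to $s$. At such a visit its expected increment given $\mathcal F_{t-1}$ is
$$\frac{\eta}{\sum_{a'}1/q(s,a')}\ \sum_a\pi(a)\,\mathbb E_{\nu_a}\big[g-r+h(s)-h(s')\big]\le0.$$
A nonnegative supermartingale started at $1$ reaches level $y$ with probability at most $1/y$ (Ville's inequality). There are at most $T$ episodes. So with probability at least $1-\delta/2$, in every episode and at every such state,
$$\min_aq(s,a)\le R\le2ST/\delta\quad\text{at all times.}$$

Also, with probability at least $1-\delta/2$, no action drawn in the $T$ steps had probability below $\delta/(2AT)$. The probability of $a_t$ is at most $\min_aq(s_t,a)/q(s_t,a_t)$.

On both events, a visit to such a state has $q(s_t,a_t)\le4SAT^2/\delta^2$ before the update. After the update it is at most $6SAT^2/\delta^2=K$, so no alarm is raised there. ∎
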